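# An approximate converse theorem for finding trade-off solutions by a transformation of objective functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Podkopaev (2007) showed that a linear transformation of $k$ objectives enforces prescribed upper bounds on pairwise trade-offs. His transformation can miss solutions whose trade-offs are almost $k-1$ times smaller than required. We reduce this loss to any factor $L$, $1\le L\le k$, for every consistent system of bounds. A linear transformation with at most $k^2(\ln 16L)^{500k/L}$ objectives enforces the bounds and retains every solution obtainable by any problem-independent transformation enforcing $L$ times smaller bounds. For equal bounds of size at least $8L$, every transformation with these two properties, even a discontinuous one, needs at least $3^{\lfloor k/5\rfloor/L}$ objectives.

**Keywords:** multiple objective optimization, trade-offs, transformation of objective functions, polyhedral cones.

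## 1. Introduction

Let $k\ge2$ objective functions be maximized over a set $X$:

$$\max_{x\in X} f(x),\qquad f=(f_1,\dots,f_k):X\to\mathbf R^k. \tag{1}$$

A decision maker may supplement (1) with an upper bound $t_{ij}$ on the trade-off for each ordered pair of objectives. Pareto optimal solutions that respect these bounds are called *trade-off solutions*.

Kaliszewski and Michałowski (1997) obtained such solutions for bounds of the form $t_{ij}=(1+\rho_j)/\rho_i$. Podkopaev (2007, Theorem 1) treated $k(k-1)$ separate bounds. He took a positive matrix $B=(\beta_{ij})$ with unit diagonal such that $\beta_{pj}\beta_{ji}\le\beta_{pi}$ for all indices. He proved that weakly Pareto optimal solutions for the objectives $Bf$ are trade-off solutions with $t_{ij}=1/\beta_{ji}$. This condition is only sufficient, and the theorem does not say which trade-off solutions survive the transformation.

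More solutions survive if more transformed objectives are used. It is classical that optimality with respect to a polyhedral cone reduces to Pareto optimality with one objective per facet (see Yu, 1974; Weuste and Stiglmayr, 2026). Hunt, Wiecek and Hughes (2010) applied this to allowable trade-offs. The cone relevant here is the solvency cone of mathematical finance. Löhne and Rudloff (2015) described its facets and showed that there can be $\binom{2k-2}{k-1}$ of them. Karzand (2027) studies the least number of linear scores representing a polyhedral order, exactly or within a tolerance.

In this paper we cover the range between $k$ objectives and the complete list of facets. We prove a two-sided version of Podkopaev's theorem, in which the bounds in the direct and the converse statements differ by a chosen factor $L$. It holds for all bounds that a problem-independent transformation can enforce. We also prove a worst-case lower bound on the number of objectives that applies to nonlinear transformations as well. Apart from a multiplier $k^2$, the two estimates differ by a factor of order $\ln\ln 16L$ in the exponent.

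## 2. Notation and definitions

Put $N_k=\{1,\dots,k\}$ and $Y=f(X)$, and let $e^i$ be the unit vectors. Unless stated otherwise, $Y$ is an arbitrary nonempty subset of $\mathbf R^k$. Its set of Pareto optimal elements is $P(Y)$. Following Kaliszewski and Michałowski (1997), for $y^*\in Y$ and $i\ne j$ we put

$$T_{ij}(y^*,Y)=\sup\left\{\frac{y_i-y_i^*}{y_j^*-y_j}:\ y\in Y,\ y_j<y_j^*,\ y_l\ge y_l^*\ \text{for } l\ne j\right\},$$

with $\sup\emptyset=-\infty$. Positive bounds $t=(t_{ij})_{i\ne j}$ define the set of trade-off evaluations

$$G_t(Y)=\{y^*\in P(Y):\ T_{ij}(y^*,Y)\le t_{ij}\ \text{for all } i\neq j\}.$$

A *transformation* is any map $\Phi=(\varphi_1,\dots,\varphi_m):\mathbf R^k\to\mathbf R^m$, $m\ge1$. Linear transformations are identified with matrices. The evaluations that are weakly Pareto optimal after the transformation form the set

$$W_\Phi(Y)=\{y^*\in Y:\ \forall y\in Y\ \exists p\ \ \varphi_p(y)\le\varphi_p(y^*)\}.$$

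We also use the sets

$$\begin{aligned}
\Lambda(t)&=\{w\in\mathbf R^k:\ w>0,\ w_j\le t_{ij}w_i\ \text{for all } i\ne j\},\\
K(t)&=\{d\in\mathbf R^k:\ w\cdot d>0\ \text{for all } w\in\Lambda(t)\},\\
E_t(Y)&=\{y^*\in Y:\ \forall y\in Y\ \exists w\in\Lambda(t)\ \ w\cdot y\le w\cdot y^*\}.
\end{aligned}$$

**Definition 1.** *A transformation $\Phi$ enforces $t$ if $W_\Phi(Y)\subseteq G_t(Y)$ for every $Y$. It enforces $t$ with loss $L\ge1$ if*

$$E_{t/L}(Y)\subseteq W_\Phi(Y)\subseteq G_t(Y)\quad\text{for every } Y. \tag{2}$$

Thus $\Phi$ may depend on $t$ and $L$, but not on the problem. Theorem 1(i) and Corollary 1 below explain the left-hand side of (2).

We call $t$ *consistent* if $t_{i_1i_2}t_{i_2i_3}\cdots t_{i_li_1}\ge1$ for every cycle of indices. In that case its *closure* $t^*$ is defined as follows: $t^*_{ii}=1$, and $t^*_{ij}$ is the least product of bounds along a path from $i$ to $j$. Then $t^*_{ip}\le t^*_{ij}t^*_{jp}$ and $\Lambda(t^*)=\Lambda(t)$. Hence

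$$(1/t^*_{ip})_{i\in N_k}\in\Lambda(t)\quad\text{for every } p\in N_k. \tag{3}$$

Conversely, multiplying the inequalities defining $\Lambda(t)$ along a cycle shows that $\Lambda(t)\neq\emptyset$ implies consistency. Note that $\Lambda(t)$ is closed under positive scaling and componentwise maxima.

We call $t$ *separable* if $t_{ij}=\gamma_j/\rho_i$, where $\gamma_j\ge\rho_j>0$ for all $j$. Examples are equal bounds of size at least one, and the bounds of Kaliszewski and Michałowski.

## 3. The main result

**Theorem 1.** *Let $k\ge2$ and $1\le L\le k$.*

*(i) Bounds $t$ can be enforced if and only if they are consistent. Every transformation enforcing $t$ satisfies $W_\Phi(Y)\subseteq E_t(Y)$ for all $Y$. For consistent $t$, some matrix enforcing $t$ attains equality for all $Y$.*

*(ii) Every consistent $t$ is enforced with loss $L$ by a positive matrix with at most*

$$k^2(\ln 16L)^{500k/L} \tag{4}$$

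*rows.*

*(iii) Let $t$ be separable with $\gamma_j\ge8L\rho_j$ for all $j$. Then every transformation enforcing $t$ with loss $L$ has at least $3^{\lfloor k/5\rfloor/L}$ components.*

Part (i) rests on standard cone duality. The main content is in (ii) and (iii). We have not optimized the constants. The proof uses four lemmas.

**Lemma 1.** *A transformation $\Phi$ enforces $t$ if and only if $\varphi_p(y+d)>\varphi_p(y)$ for all $p$, all $y\in\mathbf R^k$ and all $d\in K(t)$. In particular, every matrix with rows in $\Lambda(t)$ enforces $t$.*

*Proof.* Let $D$ consist of the nonzero vectors $d\ge0$, together with the vectors $d$ such that, for some $i\ne j$,

$$d_j<0,\qquad d_l\ge0\ \ (l\ne j),\qquad d_i>t_{ij}|d_j|.$$

By definition, an element $y^*\in Y$ lies in $G_t(Y)$ exactly when $y^*+D$ does not meet $Y$. Since $D\subseteq K(t)$, the stated condition is sufficient.

Suppose that $\Phi$ enforces $t$. Taking $Y=\{y,y+d\}$, we get $\varphi_p(y+d)>\varphi_p(y)$ for all $p$, $y$ and $d\in D$. It remains to write each $d\in K(t)$ as a finite sum of elements of $D$.

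The cone generated by the vectors $e^i$ and $t_{ij}e^i-e^j$ has dual cone $\Lambda(t)\cup\{0\}$. Therefore $d$ lies in its interior, and

$$d=c+\sum_{i\ne j}\xi_{ij}(t_{ij}e^i-e^j),\qquad c>0,\quad \xi_{ij}\ge0.$$

For each $\xi_{ij}>0$, transfer $(c_i/k)e^i$ from $c$ to the corresponding summand. That summand now lies in $D$. What remains of $c$ is positive, so it also lies in $D$. ■

The next lemma groups objectives into clusters, each held together by a short tree with few additional vertices.

**Lemma 2.** *Let $h\ge2$ and $r\ge1$ be integers, and let $I,J$ be disjoint finite sets with $|J|\le hr$. Give each edge $(i,j)\in I\times J$ a nonnegative integer length $g_{ij}$, and put $g(i,Q)=\min_{j\in Q}g_{ij}$. There is a partition $\mathcal Q$ of $J$ such that*

$$\sum_{Q\in\mathcal Q}2^{-g(i,Q)}\le3h\quad\text{for all } i\in I. \tag{5}$$

*Moreover, for each $Q\in\mathcal Q$ there is a set $U\subseteq I$ with*

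$$|Q|\le2r,\qquad |U|\le\min\left\{2r,\ 1+\frac{2r}{h-1}\right\}, \tag{6}$$

*and a tree on $U\cup Q$ with edges in $U\times Q$ and total length at most $4r$.*

*Proof.* Start with singleton clusters and perform stages $\ell=0,1,2,\dots$. In stage $\ell$, call a cluster *small* if it has fewer than $r/(\ell+1)$ elements. Repeat the following step as long as possible.

Choose $i\in I$ and $h$ distinct small clusters $Q$ with $g(i,Q)\le\ell$. Unite them one at a time, stopping when the union is no longer small or all $h$ have been used. Record an edge of length at most $\ell$ from $i$ to each cluster used. We call this step a *merger with centre $i$*.

A merger in stage $\ell$ produces a cluster with fewer than $2r/(\ell+1)$ elements. A cluster that is not small never takes part in another merger. No cluster is small when $\ell\ge r-1$, so the process ends with a partition $\mathcal Q$.

Fix $i\in I$. At the end of stage $\ell$, at most $h(\ell+1)$ clusters are not small, and fewer than $h$ small clusters satisfy $g(i,Q)\le\ell$. Later mergers cannot increase the number of clusters satisfying this inequality. Hence

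$$\sum_{Q\in\mathcal Q}2^{-g(i,Q)}=\sum_{\ell\ge0}2^{-\ell-1}\,\bigl|\{Q\in\mathcal Q:g(i,Q)\le\ell\}\bigr|\le h\sum_{\ell\ge0}\frac{\ell+2}{2^{\ell+1}}=3h.$$

Now fix $Q\in\mathcal Q$. If it is a singleton, take $U=\emptyset$. Otherwise suppose it was formed by $z$ mergers, the last one in stage $\ell$, and let $U$ be the set of their centres. Then $|U|\le z<|Q|<2r/(\ell+1)$. Each of these mergers except possibly the last used $h$ clusters, so $(z-1)(h-1)\le|Q|$. This gives (6).

The edges recorded in these mergers connect $U\cup Q$. A spanning tree chosen from them has fewer than $2|Q|$ edges, each of length at most $\ell$. Its total length is at most $2|Q|\ell\le4r$. ■

Extreme rays of cones such as $\Lambda(t)$ can be counted through degree sequences of trees of tight constraints (Löhne and Rudloff, 2015; see also Gordon and Petrov, 2017). We adapt this idea to constraints that are only nearly tight.

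**Lemma 3.** *Let $U,Q$ be disjoint finite sets with $n=|U\cup Q|\ge1$. Let $R\ge0$ and $\sigma_{ij}$, $(i,j)\in U\times Q$, be integers. Call $x\in\mathbf Z^{U\cup Q}$ $R$-admissible if all the lengths*

$$g_{ij}(x)=x_i+\sigma_{ij}-x_j,\qquad (i,j)\in U\times Q,$$

*are nonnegative and some spanning tree with edges in $U\times Q$ has total length at most $R$. Up to adding a constant to all coordinates, there are at most $2^{3n+2R}$ such vectors.*

*Proof.* The case $n=1$ is trivial. For $n\ge2$, choose a tree of length at most $R$ for each admissible vector. Group the vectors by the degree sequence of this tree, indexed by the vertices. The degrees are positive and sum to $2n-2$, so there are at most $4^n$ groups.

The length of a tree $F$ at $x$ is

$$g(F,x)=\sum_{(i,j)\in F}\sigma_{ij}+\sum_{i\in U}\deg_F(i)\,x_i-\sum_{j\in Q}\deg_F(j)\,x_j.$$

Fix a member $x$ of a group, with tree $F$. For any member $x'$ of the same group, with tree $F'$, equality of the degrees gives

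$$g(F,x')+g(F',x)=g(F,x)+g(F',x')\le2R.$$

Since $g(F',x)\ge0$, we obtain $g(F,x')\le2R$. Up to a constant, $x'$ is determined by the $n-1$ nonnegative integers $g_{ij}(x')$, $(i,j)\in F$. The group therefore has at most $\binom{2R+n-1}{n-1}\le2^{2R+n}$ members. ■

The last lemma is the usual colouring argument from the dimension theory of ordered sets, which goes back to Dushnik and Miller (1941).

**Lemma 4.** *Let $\Phi$ have $m$ components and enforce $t$ with loss $L$. Consider all pairs $(u,v)$ such that $w\cdot v\le w\cdot u$ for some $w\in\Lambda(t/L)$. They can be coloured with $m$ colours so that $(u,v)$ and $(u',v')$ have different colours whenever $v-u'\in K(t)$ and $v'-u\in K(t)$.*

*Proof.* For such a pair, $u\in E_{t/L}(\{u,v\})$. By (2), there is $p$ with $\varphi_p(v)\le\varphi_p(u)$. Take this $p$ as the colour. If the two pairs in the statement had the same colour $p$, Lemma 1 would give the contradiction

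$$\varphi_p(u')<\varphi_p(v)\le\varphi_p(u)<\varphi_p(v')\le\varphi_p(u').\qquad ■$$

*Proof of Theorem 1.*

**Part (i).** If $t$ is inconsistent, then $0\in K(t)$, and by Lemma 1 no transformation enforces $t$. An element $y^*\in Y$ lies in $E_t(Y)$ exactly when $y^*+K(t)$ does not meet $Y$. So Lemma 1 also gives $W_\Phi(Y)\subseteq E_t(Y)$.

For consistent $t$, let $A_t$ have one row on each extreme ray of the pointed polyhedral cone $\Lambda(t)\cup\{0\}$. Then $A_td>0$ is equivalent to $d\in K(t)$. Hence $A_t$ enforces $t$, and $W_{A_t}(Y)=E_t(Y)$.

**Part (ii).** By Lemma 1, it suffices to find a matrix with rows in $\Lambda(t)$ and the following property:

$$\text{if } w\in\Lambda(t/L)\text{ and } w\cdot d\le0,\text{ then } a\cdot d\le0\text{ for some row } a. \tag{7}$$

If $t/L$ is inconsistent, a single row will do. Otherwise there are two cases.

*Case 1: $L<100$.* We use Corollary 13 of Löhne and Rudloff (2015). It concerns a positive matrix $\pi$ with unit diagonal satisfying all inequalities $\pi_{ij}\le\pi_{il}\pi_{lj}$, at least one of them strictly. It states that the cone $\{w:w_j\le\pi_{ij}w_i\ \text{for all } i,j\}$ has at most

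$$\sum_{p=1}^{k-1}\binom{k-2}{p-1}\binom kp=\binom{2k-2}{k-1}$$

extreme rays. Take $\pi=t^*$. If none of the inequalities is strict, then $t^*_{ij}t^*_{ji}=1$ for all $i,j$, and the cone is a single ray. In either event $A_t$ has at most $4^k$ rows, which is less than (4). It satisfies (7) because $\Lambda(t/L)\subseteq\Lambda(t)$.

*Case 2: $L\ge100$.* Put

$$h=\lceil\ln L\rceil+1,\qquad q=\left\lfloor\frac L{12h}\right\rfloor,\qquad r=\left\lceil\frac k{qh}\right\rceil.$$

Since $12h\le L$, we have $q\ge1$ and $q\ge L/(24h)$. Hence $k/L\le r\le25k/L$. Split $N_k$ into $q$ blocks of size at most $hr$. Let $s$ be the closure of $t/L$, and put $\sigma_{ij}=\lceil\log_2s_{ij}\rceil$.

*The rows.* Consider all triples $(Q,U,x)$ in which $Q$ is a nonempty subset of a block, $U\subseteq N_k\setminus Q$, inequalities (6) hold, and $x\in\mathbf Z^{U\cup Q}$ is $4r$-admissible. For each triple define

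$$u_i=\max_{j\in Q}\frac{2^{x_j}}{s_{ij}},\qquad a_i=\begin{cases}Lu_i,&i\in Q,\\ u_i,&i\in N_k\setminus Q.\end{cases} \tag{8}$$

By (3), applied to $t/L$, we have $u\in\Lambda(t/L)$. Thus $a_j\le Lu_j\le t_{ij}u_i\le t_{ij}a_i$ for $i\ne j$, so $a\in\Lambda(t)$. Adding a constant to $x$ only rescales $a$, and we keep one representative of each such class. The resulting vectors $a$ are the rows of our matrix.

*The number of rows.* For real $z\ge0$ and $\lambda\ge1$,

$$\sum_{0\le l\le z}\binom Nl\le\lambda^z(1+1/\lambda)^N\le\lambda^z\exp(N/\lambda).$$

With $\lambda=h$, this leaves at most $qh^{2r}\exp(r)$ choices of $Q$. Each $U$ is a set of size at most $2r/(h-1)$ with at most one element added. With $\lambda=L$, the number of choices of $U$ is therefore at most

$$(k+1)L^{2r/(h-1)}\exp(k/L)\le(k+1)\exp(3r).$$

Lemma 3, with $n\le4r$ and $R=4r$, leaves at most $2^{20r}$ choices of $x$. Finally, $q(k+1)\le k^2$, $h\le\ln16L$ and $\ln\ln16L>1$. The number of rows is thus at most

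$$k^2\bigl(2^{20}\exp(4)\,h^2\bigr)^r\le k^2(\ln16L)^{20r}\le k^2(\ln16L)^{500k/L}.$$

*Property (7).* Let $w\in\Lambda(t/L)$ and $w\cdot d\le0$, where we may assume $d\ne0$. Put

$$I=\{i:d_i\ge0\},\qquad \mu=\sum_{j\notin I}w_j|d_j|.$$

Then $\mu>0$ and $\sum_{i\in I}w_id_i\le\mu$. For some block, the set $J$ of its elements outside $I$ satisfies $\sum_{j\in J}w_j|d_j|\ge\mu/q$.

Put $x_i=\lfloor\log_2w_i\rfloor$ for $i\in N_k$. Since $w_j\le2^{\sigma_{ij}}w_i$, the integers $g_{ij}=x_i+\sigma_{ij}-x_j$ are nonnegative. Apply Lemma 2 to $I$, $J$ and these lengths.

For $Q\in\mathcal Q$, with its set $U$, the restriction of $x$ to $U\cup Q$ is $4r$-admissible. So the vector $a^Q$ given by (8) is a positive multiple of a row. It satisfies

$$a^Q_j\ge L2^{x_j}\ge\frac L2w_j\quad(j\in Q),\qquad a^Q_i\le\max_{j\in Q}2^{x_j-\sigma_{ij}+1}\le2w_i\,2^{-g(i,Q)}\quad(i\in I).$$

All other coordinates contribute negatively to $a^Q\cdot d$. Using (5), we get

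$$\sum_{Q\in\mathcal Q}a^Q\cdot d\le6h\sum_{i\in I}w_id_i-\frac L2\sum_{j\in J}w_j|d_j|\le\left(6h-\frac L{2q}\right)\mu\le0.$$

At least one summand is nonpositive, which proves (7).

**Part (iii).** Let $\Phi$ enforce $t$ with loss $L$ and have $m$ components. Put $n=\lfloor k/5\rfloor$. We may assume $n\ge1$, so that $4n\le k-n\le8n$. For each $n$-element set $S\subset N_k$, define

$$u^S=\sum_{j\in S}\frac{e^j}{\gamma_j},\qquad v^S=\frac n{L(k-n)}\sum_{i\notin S}\frac{e^i}{\rho_i}.$$

Let $w_j=\gamma_j/L$ for $j\in S$, and $w_j=\rho_j$ otherwise. Then $\rho\le w\le\gamma/L$, so $w\in\Lambda(t/L)$. Also $w\cdot u^S=w\cdot v^S=n/L$. Lemma 4 therefore assigns a colour to the pair $(u^S,v^S)$, and so to $S$.

We claim that $d=v^S-u^{S'}$ lies in $K(t)$ whenever $|S\cap S'|<7n/(8L)$. Take any $w\in\Lambda(t)$, scaled so that $\min_iw_i/\rho_i=1$. Then $\rho\le w\le\gamma$. For $i\notin S$ we have $\rho_iv_i^S\ge1/(8L)\ge\rho_iu_i^{S'}$, so $d_i\ge0$. Consequently,

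$$w\cdot d\ge\sum_{i\notin S}\rho_id_i-|S\cap S'|\ge\frac nL-\frac n{8L}-|S\cap S'|>0.$$

This proves the claim. Its hypothesis is symmetric in $S$ and $S'$. By Lemma 4, any two sets of the same colour therefore share at least $\tau=\lceil7n/(8L)\rceil$ elements, where $1\le\tau\le n$.

We now use the intersecting shadow theorem of Katona (1964): if any two members of a family $\mathcal F$ of $n$-element sets share at least $\tau$ elements, then at least $|\mathcal F|$ sets of size $n-\tau$ are contained in members of $\mathcal F$. Each colour is thus used at most $\binom k{n-\tau}$ times, and

$$m\ge\frac{\binom kn}{\binom k{n-\tau}}=\prod_{l=n-\tau+1}^n\frac{k-l+1}l\ge4^\tau\ge3^{n/L}.\qquad ■$$

## 4. Corollaries

We first express the converse through trade-offs, using the Tchebycheff scalarization of Bowman (1976).

**Corollary 1.** *Let $t$ be consistent, let $1\le L\le k$, and let $a^1,\dots,a^m$ be the rows of the matrix $A$ from Theorem 1(ii). Suppose that $y^0>y$ for all $y\in Y$. For $\lambda>0$ consider the problem*

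$$\min_{y\in Y}\ \max_{1\le p\le m}\lambda_p\,a^p\cdot(y^0-y). \tag{9}$$

*Every solution of (9) belongs to $G_t(Y)$, and every $y^*\in E_{t/L}(Y)$ solves (9) for some $\lambda>0$. If $Y-\mathbf R^k_+$ is convex, the latter applies to every $y^*\in G_{t/L}(Y)$ at which this set has a unique supporting hyperplane.*

*Proof.* A solution of (9) lies in $W_A(Y)$. Conversely, each $y^*\in W_A(Y)$ solves (9) with $\lambda_p=1/(a^p\cdot(y^0-y^*))$. The first two assertions now follow from (2).

For the last one, let $D$ be the cone from the proof of Lemma 1, formed for $t/L$. Since $D+\mathbf R^k_+\subseteq D$, the set $y^*+D$ does not meet $Y-\mathbf R^k_+$. Let $w$ be the outer normal at $y^*$. By its uniqueness, the convex cone generated by $Y-\mathbf R^k_+-y^*$ contains the open half-space $\{d:w\cdot d<0\}$. Hence $w\cdot d\ge0$ on the closure of $D$, which contains all $e^i$ and $(t_{ij}/L)e^i-e^j$. Thus $w\in\Lambda(t/L)$. As $y^*$ maximizes $w\cdot y$ over $Y$, it lies in $E_{t/L}(Y)$. ■

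Next we recover Podkopaev's theorem and find its worst-case loss. Under his assumptions, the bounds $t_{ij}=1/\beta_{ji}$ coincide with their closure, and the rows of $B$ are the vectors (3).

**Proposition 1.** *For consistent $t$, the matrix $B$ with rows (3) enforces $t$ with loss $k-1$. If all bounds equal $\theta>1$, it does not enforce them with any loss $L<(k-1)\theta/(\theta+k-2)$.*

*Proof.* We check (7) for $L=k-1$. We may assume that $d$ has between one and $k-1$ negative coordinates. Choose $p$ among them with the largest $w_p|d_p|$. Multiplying inequalities along a path gives $w_p\le t^*_{ip}w_i/(k-1)$ for $i\ne p$. Therefore

$$(Bd)_p\le d_p+\frac1{(k-1)w_p}\sum_{i:\,d_i\ge0}w_id_i\le0.$$

For the second assertion, put $s=\theta/L>1$, $w=(1,s,\dots,s)$ and $d=((k-1)s,-1,\dots,-1)$. Then $w\in\Lambda(t/L)$ and $w\cdot d=0$, so $0\in E_{t/L}(\{0,d\})$. On the other hand, $(k-1)s>\theta+k-2$ gives $Bd>0$, so $0\notin W_B(\{0,d\})$. ■

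Let $L_k(m)$ be the infimum of all $L$ such that every consistent $t$ is enforced with loss $L$ by a transformation with at most $m$ components.

**Corollary 2.** *Let $k\ge5$, $k^3\le m\le\exp(k)$ and $z=k/\ln m$. For an absolute constant $C$,*

$$z/9\le L_k(m)\le Cz\ln\ln16z.$$

*The same estimates hold if only linear transformations are allowed.*

*Proof.* Take all bounds equal to $8k$. By Theorem 1(iii), any loss $L\le k$ satisfies $L\ge\lfloor k/5\rfloor\ln3/\ln m\ge z/9$. A loss $L>k$ also exceeds $z/9$.

For the upper estimate, put $L=Cz\ln\ln16z$ with $C\ge1$. Since $z\ge1$ and $16L\le C(16z)^2$,

$$\ln\ln16L\le\bigl(1+\ln(2+\ln C)\bigr)\ln\ln16z.$$

For large $C$, the quantity (4) is therefore at most $k^2m^{1/3}\le m$. Apply Theorem 1(ii) if $L\le k$, and Proposition 1 otherwise. ■

For separable bounds there is a simpler construction, without the logarithm in (4). It selects some of the generating vectors listed by Löhne and Rudloff (2015, Corollary 17).

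**Proposition 2.** *Let $t$ be separable, and split $N_k$ into $q$ blocks. For each nonempty subset $H$ of a block, form the row $a^H$ with $a^H_j=\gamma_j$ for $j\in H$ and $a^H_j=\rho_j$ otherwise. The resulting matrix enforces $t$ with loss $q$.*

*Proof.* The rows lie between $\rho$ and $\gamma$, hence in $\Lambda(t)$. In checking (7) for $L=q$, we may assume that $J=\{j:d_j<0\}$ is a nonempty proper subset of $N_k$. Scale $w$ so that $\min_{i\notin J}w_i/\rho_i=1$. Then $w_j\le\gamma_j/q$ for $j\in J$. For the intersection $H$ of $J$ with a suitable block,

$$\sum_{i\notin J}\rho_id_i\le\frac1q\sum_{j\in J}\gamma_j|d_j|\le\sum_{j\in H}\gamma_j|d_j|.$$

Hence $a^H\cdot d\le0$. ■

Taking $\lfloor L\rfloor$ nearly equal blocks and applying Theorem 1(iii), we obtain the following statement for the bounds of Kaliszewski and Michałowski.

**Corollary 3.** *Let $1\le L\le k$ and $t_{ij}=(1+\rho_j)/\rho_i$, where $0<\rho_j\le1/(8L-1)$ for all $j$. The least number of components of a transformation enforcing $t$ with loss $L$ lies between $3^{\lfloor k/5\rfloor/L}$ and $2L\cdot4^{k/L}$.*

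## 5. Discussion

The worst-case loss of Podkopaev's matrix is $k-1$. By Corollary 2, $k^3$ linear objectives reduce the loss to $O(k\ln\ln k/\ln k)$ for all consistent bounds. For fixed $0<\varepsilon<1$ and large $k$, $\exp(\varepsilon k)$ objectives reduce it to a constant. On the other hand, polynomially many objectives leave a worst-case loss of order at least $k/\ln k$, however nonlinear they are. Appending the $k$ rows of $B$ to any of our matrices preserves (2), so no solution found by the earlier method has to be given up.

For $k\ge3$, the set $E_t(Y)$ in Theorem 1(i) cannot be replaced by $G_t(Y)$. Indeed, let $Y=\{0,(M,-1,\dots,-1)\}$. All trade-offs at $0$ equal $-\infty$, so $0\in G_t(Y)$. Yet $0\notin E_t(Y)$ for large $M$, and then no transformation enforcing $t$ retains this point.

**Example 1.** Let $k=4$, let all bounds equal $12$, and let $Y$ be the Euclidean ball of radius $\sqrt{109}$ about the origin. The point $y^*=(1,6,6,6)$ maximizes $y^*\cdot y$ over $Y$, and $y^*\in\Lambda(t/2)$. Thus $y^*\in E_{t/2}(Y)$, and its trade-offs are at most $6$.

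For $d=(17,-1,-1,-1)$ we have $y^*\cdot d<0$, so $y^*+\varepsilon d\in Y$ for small $\varepsilon>0$. Since $12Bd=(201,3,3,3)$, the matrix $B$ misses $y^*$. Now append the rows

$$(12,12,1,1),\qquad(1,1,12,12).$$

By Proposition 2, the six objectives still enforce the bound $12$, and they retain $y^*$.

Table 1 shows numbers of objectives that suffice for $k=20$ and any separable bounds, according to Propositions 1 and 2.

Table 1.

| Loss | 19 | 10 | 5 | 4 | 2 |
|---|---|---|---|---|---|
| Number of objectives | 20 | 30 | 75 | 124 | 2046 |

## 6. Concluding remarks

We have supplied the linear transformation approach with a converse, accurate to any prescribed factor $L\in[1,k]$, for all consistent pairwise bounds. In the range of Corollary 2, the best worst-case loss achievable with $m$ objectives is $k/\ln m$, up to a constant and a doubly logarithmic factor. We do not know whether the latter factor is needed for general bounds.

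Our estimates concern the number of objectives in a transformation that works for every problem. They do not bound running time, and they do not exclude smaller models that use auxiliary variables or knowledge of a particular set $Y$.
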